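# A Cover–Hart Bound for Every Loss Matrix, and the Number of Neighbors It Requires

Claude

*Autonomous unpublished manuscript*

The generalized k-nearest neighbor rule of Patrick and Fischer accepts an arbitrary loss matrix and a different number of neighbors from each class. We ask how many neighbors are needed to keep the risk within a given factor of the Bayes risk, whatever the matrix. Risks are large-sample limits at points where all $M$ class densities are positive and continuous. The rules considered may be randomized. They grow one ball for each class about the candidate, and meet at most $k$ training samples in all.

For nonnegative $M\times M$ matrices, no finite factor can be guaranteed when $k<M-1$. When $k=M-1$, the best factor is exactly $1+H_{M-1}$, where $H_m=\sum_{l=1}^m 1/l$. For every larger $k$ we find the order of its excess over 1. With $\alpha>1$ neighbors per class on average, the best factor has a finite limit $c(\alpha)$ as $M\to\infty$. We identify this limit and show that $c(\alpha)-1\sim(e\alpha)^{-1/2}$ for large $\alpha$.

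With a fixed number of neighbors per class, the worst factor of the original rule grows without bound in $M$. Choosing its neighbor counts sequentially removes this growth.

## I. INTRODUCTION

A candidate $x^c$ in Euclidean space comes from one of $M$ classes. Class $i$ has known probability $P_i>0$ and unknown density $f_i$, and supplies $n_i$ independent training samples. Decision $j$ costs $L_{ji}\ge0$ when class $i$ is active. We exclude the trivial case in which $L$ has a zero row. Put $\lambda_i=P_if_i(x^c)$. Up to a common normalization, the risk of decision $j$ and the Bayes risk at $x^c$ are

$$\mu_j=\sum_i L_{ji}\lambda_i,\qquad R^*=\min_j\mu_j. \tag{1}$$

Patrick and Fischer [1] take the volume $\Phi_i$ of the ball about $x^c$ that reaches the $v_i$-th nearest sample of class $i$. They choose $j$ to minimize

$$\sum_i L_{ji}\frac{v_i}{T_i},\qquad T_i=\frac{(n_i+1)\Phi_i}{P_i}. \tag{2}$$

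They list the free choice of $L$ and of the $v_i$ among the advantages of this rule, but calculate its performance only for two classes and 0–1 loss. Our question joins the two freedoms: *how many neighbors, divided how among the classes, give a guarantee valid for every loss matrix?*

For 0–1 loss, Cover and Hart [2] proved that one neighbor gives limiting risk at most $2R^*$. Devroye [3] obtained the factor $1+O(k^{-1/2})$ for two classes and $k$ neighbors. The factor 2 extends to metric and negative definite losses (Cover [4], Gneiting [5]). Reeve and Brown [6] treat cost matrices, with additive bounds and a growing number of neighbors. Hoeksma, Speek, and Uetz [7] find sharp factors for choosing a matroid basis from one exponential observation per element. Their costs are the means of the observations, whereas ours are rates.

Several ideas are borrowed. Turning costs into sampling probabilities is familiar from Zadrozny, Langford, and Abe [8]. For the identity matrix, our elimination order is the stationary order of least-recently-used paging, whose worst-case performance was studied by Franaszek and Wagner [9]. Sequential sampling is known to save a logarithm in selecting the best of many populations (Even-Dar, Mannor, and Mansour [10]). Li, Fan, and Hong [11] obtain this saving by greedy sampling after a uniform start, and our refinement rule extends that procedure to arbitrary nonnegative linear costs. The lower bounds use a change of measure, as in [12]. The limit $c(\alpha)$ involves open-ended tests of the kind studied by Robbins [13].

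Section II defines the family of rules, and Section III identifies a least favorable loss matrix. Two rules are described in Section IV, and their performance and optimality are treated in Section V.

## II. TOLERANCE REGIONS GROWN IN STAGES

Each class has its own ball about $x^c$, in a norm fixed for that class. Its size is measured by the scaled volume $T_i$ of (2), initially zero.

A **$k$-neighbor rule** works in stages. At each stage it chooses a nonzero vector $w\ge0$ and a time limit, possibly infinite. It increases every $T_i$ at speed $w_i$ until some ball meets a new sample of its own class, or the limit is reached. It observes the elapsed time and the class met. Its choices may depend on $L$, on earlier observations, and on auxiliary randomness. It must decide after finitely many stages, having met at most $k$ samples.

This is a version of Tukey's sequential construction [14] for several classes at once. Rule (2) belongs to the family with $k=\sum v_i$. So does the ordinary $k$-nearest neighbor rule, when the proportions of the $n_i+1$ are fixed.

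Suppose that every $f_i$ is positive and continuous at $x^c$, and let all $n_i\to\infty$. The scaled volumes at which the samples occur converge to independent Poisson processes with rates $\lambda_i$, in total variation on bounded intervals. We require a rule to terminate almost surely in this model for every positive $\lambda$. Since the loss is bounded, its risk then converges to

$$R=E\mu_J,$$

where $J$ is its decision in the Poisson model. We work in that model from now on. The $l$-th sample of class $i$ occurs at $G_{il}/\lambda_i$, where $G_{il}$ is the $l$-th partial sum of independent unit exponentials.

The **factor** of a rule is the supremum of $R/R^*$ over positive $\lambda$. If the densities are continuous and are positive on the same set, dominated convergence shows that the factor also bounds the ratio of the overall risks. Define

$$C(M,k)=\sup_{L\text{ of size }M\times M}\ \inf_{k\text{-neighbor rules}}\ \sup_{\lambda}\frac{R}{R^*}. \tag{3}$$

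In particular, $C(1,k)=1$. Three standard facts will be used.

**(A)** Let a rule end with volumes $T_i$ and counts $N_i$. Then $EN_i=\lambda_iET_i$. The likelihood of its record, relative to all rates being 1, is $\prod_i\lambda_i^{N_i}e^{(1-\lambda_i)T_i}$.

**(B)** If $X\ge0$ is nondecreasing and $Y\ge0$ is nonincreasing in a family of independent variables, then $EXY\le EX\,EY$ [15].

**(C)** A random walk with $S_0=0$, step mean $-\delta<0$, and step variance 1 satisfies [16, 17]

$$\sum_{l\ge1}\frac{E(S_l)_+}{l}=E\sup_{l\ge0}S_l\le\frac1{2\delta}.$$

## III. ESTIMATION

Rule (2) estimates each $\lambda_i$ and then forms the sums (1). By growing the balls together, one can instead observe an exponential variable whose rate is the sum itself. Let $I_K$ be the $K\times K$ identity matrix, for which decision $j$ has risk $\lambda_j$.

**LEMMA 1.** *A $k$-neighbor rule for $I_K$ yields a $k$-neighbor rule for any $K\times M$ loss matrix. The decision of the new rule at rates $\lambda$ has the law of the decision of the old rule at rates $\mu=L\lambda$.*

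*Proof.* When the old rule requests speeds $w_1,\dots,w_K$, grow ball $i$ at speed $\sum_jw_jL_{ji}$. When a sample of class $i$ is met, report it as being of type $j$ with probability

$$\frac{w_jL_{ji}}{\sum_{q}w_qL_{qi}}.$$

Given the past, reports of type $j$ occur at rate $\sum_i\lambda_iw_jL_{ji}=w_j\mu_j$. Each stage therefore has the required law, and each report uses one sample. ∎

Consequently $C(M,k)$ is the best factor for $I_M$. A cyclic shift of the rows of $I_M$ has zero diagonal when $M\ge2$. Thus (3) is unchanged if correct decisions are required to cost nothing.

## IV. DECISION RULES AND IMPLEMENTATION

*Case 1. The elimination rule.* Begin with the set $A$ of all decisions. Grow ball $i$ at speed $\sum_{j\in A}L_{ji}$. When a sample of class $i$ is met, remove one decision $j$ from $A$, chosen with probability proportional to $L_{ji}$. Continue until one decision remains.

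For a square matrix this uses $M-1$ neighbors. It is the rule that Lemma 1 produces from the following rule for $I_M$: choose the class whose first sample comes last. For two classes, 0–1 loss, a common norm, and $P_i\propto n_i+1$, it is the nearest neighbor rule.

*Case 2. The refinement rule.* Fix integers $v\ge2$ and $m\ge1$. Start with every $v_i=v$. Repeat the following step a number of times drawn uniformly from $\{0,\dots,m-1\}$:

> Find the decision minimizing (2). Choose a class $i$ with probability proportional to its term in the minimizing sum. Increase $v_i$ by one.

Then decide by (2). This rule differs from that of [1] only in the choice of the counts. It uses fewer than $vM+m$ neighbors, however many decisions there are.

## V. THEORETICAL PERFORMANCE

The first result, proved in Appendix I, shows what happens when the counts are fixed beforehand.

**THEOREM 1.** *Fix an integer $v\ge1$ and let $M\to\infty$.*

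*(a) The worst factor of rule (2) with all $v_i=v$, over $M\times M$ loss matrices, is asymptotic to $(\log M)^2$ if $v=1$, and to $(\log M)/(v-1)$ if $v\ge2$.*

*(b) Suppose that a rule grows ball $i$ to its $v_i$-th sample, where the $v_i$ are fixed in advance and $\sum v_i\le vM$. However it decides, its factor for $I_M$ is at least $d_v\log M$ for large $M$, where $d_v>0$ depends only on $v$.*

Sequentially chosen counts behave differently. Write $G_l$ for a generic copy of $G_{il}$, and put $A_v=E\sup_{l\ge v}l/G_l$.

**THEOREM 2.** *For $M$ classes and any finite number of decisions, the refinement rule satisfies*

$$R\le A_v\left(1+\sqrt{2M/m}\right)R^*. \tag{4}$$

*Here $A_v<\infty$ for $v\ge2$, and $A_v=1+O(v^{-1/2})$. In particular, there is an absolute constant $B$ such that, for $k\ge4M$, a $k$-neighbor rule has factor at most*

$$1+B\sqrt{M/k}. \tag{5}$$

*Proof.* Imagine all the steps $s=0,\dots,m-1$ carried out. At step $s$, let $J_s$ minimize (2), and let $\hat R_s$ be the minimum. Let $X_s$ be the value of $G_{i,v_i}/v_i$ for the class chosen, before its count is increased. Since $v_i/T_i=\lambda_iv_i/G_{i,v_i}$, averaging over the choice of class gives

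$$E\mu_{J_s}=E[\hat R_sX_s].$$

If $j^*$ is a Bayes decision, then at every step

$$\hat R_s\le W:=\sum_iL_{j^*i}\lambda_i\sup_{l\ge v}\frac{l}{G_{il}},\qquad EW=A_vR^*.$$

No pair $(i,v_i)$ is chosen twice. Hence, for any $\delta>0$,

$$\frac1m\sum_sX_s\le U:=1+\delta+\frac1m\sum_{i=1}^M\sum_{l\ge1}\left(\frac{G_{il}}l-1-\delta\right)_+.$$

By (C), $EU\le1+\delta+M/(2m\delta)$. The variable $U$ is nondecreasing in the underlying exponentials, and $W$ is nonincreasing. Thus (B) gives $R\le EWU\le EW\,EU$. Taking $\delta=\sqrt{M/(2m)}$ proves (4).

The ratio $G_l/G_{l+1}$ has law $Be(l,1)$ and is independent of $G_{l+1},G_{l+2},\dots$. Therefore $(l-1)/G_l$, $l\ge2$, is a reversed martingale with mean 1. Doob's inequality in $L^{3/2}$ gives $A_2<\infty$. For $v\ge3$, the variance at $l=v$ is $1/(v-2)$, and Doob's inequality in $L^2$ gives

$$A_v\le\frac v{v-1}\left(1+\frac2{\sqrt{v-2}}\right).$$

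For (5), take $v=\lfloor k/(2M)\rfloor$ and $m=k-vM$. ∎

We next treat every value of $k$. The symbol $\asymp$ denotes bounds in both directions with absolute positive constants.

**THEOREM 3.** *Let $M\ge2$. Then $C(M,k)=\infty$ for $k<M-1$, and*

$$C(M,M-1)=1+H_{M-1}. \tag{6}$$

*The elimination rule has factor at most $1+H_{M-1}$ for every $M\times M$ loss matrix. For all integers $m\ge0$,*

$$C(M,M-1+m)-1\asymp\log\left(1+\sqrt{\frac M{m+1}}\right). \tag{7}$$

*Moreover, $C(M,M-1+m)\sim\log\frac M{m+1}$ whenever $M/(m+1)\to\infty$.*

*Proof.* By Lemma 1 we may take $L=I_M$.

PART 1. *Upper bounds.* Let class 1 have the smallest rate. Stop the elimination when $s$ decisions remain, where $1\le s\le M-1$.

Among classes $2,\dots,M$, let $A$ consist of the $s$ whose first samples come latest. Let $\tau$ be the earliest of these $s$ arrivals. Either class 1 survives, or its first sample precedes $\tau$ and the surviving set is $A$. Given the other classes, the latter event has probability at most $\lambda_1\tau$. Also,

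$$\tau\min_{j\in A}\lambda_j\le\min_{j\in A}G_{j1}.$$

The right side is at most the $s$-th largest of $M-1$ unit exponentials, whose mean is $H_{M-1}-H_{s-1}$. Thus the smallest surviving rate has mean at most $\lambda_1(1+H_{M-1}-H_{s-1})$.

Beyond the present boundaries the processes are fresh, so any rule may now be applied to the survivors. It follows that

$$C(M,M-1+m)\le(1+H_{M-1}-H_{s-1})\,C(s,m+s-1). \tag{8}$$

The case $s=1$ proves the assertion about the elimination rule.

For $m<4M$ and $0<\epsilon\le1/4$, take $s=\max(1,\lfloor\epsilon m\rfloor)$, so that $s\ge\epsilon(m+1)/3$. Then (5) and (8) give

$$C(M,M-1+m)\le\left(2+\log\frac{3M}{\epsilon(m+1)}\right)(1+B\sqrt\epsilon). \tag{9}$$

PART 2. *Lower bounds.* Let a $k$-neighbor rule have factor $\rho$. Give a uniformly chosen class $j$ the rate $r<1$, and all others the rate 1. If $p_r$ is the probability that $J\ne j$, then

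$$\rho\ge1+(1/r-1)p_r. \tag{10}$$

By (A), with expectation taken when all rates are 1,

$$\rho\ge1+\frac{1-r}M\,E\sum_{j\ne J}r^{N_j-1}e^{(1-r)T_j}. \tag{11}$$

Let $r\downarrow0$. If $\rho<\infty$, then almost surely $N_j\ge1$ for every $j\ne J$. This requires $k\ge M-1$.

Now suppose that $\rho<\infty$ and $k=M-1+m$, with $m\le M-1$. At least $M-1-m$ of the classes $j\ne J$ have $N_j=1$, and each of them has $T_j\ge G_{j1}$. The $l$-th smallest of $M$ unit exponentials, $X_{(l)}$, is a sum of independent exponentials with rates $M,\dots,M-l+1$. Hence $Ee^{X_{(l)}}=M/(M-l)$. Fatou's lemma in (11) yields

$$\rho\ge1+\frac1M\sum_{l=1}^{M-1-m}\frac M{M-l}=1+H_{M-1}-H_m. \tag{12}$$

The case $m=0$ completes the proof of (6).

For any $k\ge M-1$, take $r=1-\frac13\sqrt{M/k}$, which exceeds $1/2$. Consider the joint law of $j$ and the record. By (A), the relative entropy of this law with all rates 1, with respect to the law with $\lambda_j=r$, is at most

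$$\frac kM(r-1-\log r)\le\frac kM(1-r)^2=\frac19.$$

With all rates 1, the event $J\ne j$ has probability $1-1/M\ge1/2$. Pinsker's inequality gives $p_r\ge1/4$, so

$$\rho\ge1+\tfrac1{12}\sqrt{M/k}. \tag{13}$$

The upper bound in (7) follows from (5) when $m\ge4M$, and from (9) otherwise. The lower bound follows from (12) when $m+1\le M/2$, and from (13) otherwise. The last assertion follows from (9) and (12), since $\epsilon$ is arbitrary. ∎

Thus $\alpha$ neighbors per class on average give a factor bounded in $M$, for every $\alpha>1$. The limiting factor is the value of a problem about a single Poisson process. For a sequence $t=(t_1,t_2,\dots)$ in $[0,\infty]$, put

$$\nu_r=\inf\{l\ge1:G_l\le rt_l\},\qquad V(t)=1+\sup_{0<r<1}\left(\frac1r-1\right)\Pr(\nu_r<\infty).$$

**THEOREM 4.** *For every real $\alpha>1$,*

$$\lim_{M\to\infty}C(M,\lfloor\alpha M\rfloor)=c(\alpha):=\inf\{V(t):E\nu_1\le\alpha\}. \tag{14}$$

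*The function $c$ is finite and convex on $(1,\infty)$, and*

$$c(\alpha)\sim\log\frac1{\alpha-1}\quad(\alpha\downarrow1),\qquad c(\alpha)-1\sim\frac1{\sqrt{e\alpha}}\quad(\alpha\to\infty). \tag{15}$$

The proof is given in Appendix II.

## VI. EXAMPLE

Suppose that overlooking the third of three classes is expensive:

$$L=\begin{pmatrix}0&1&20\\1&0&5\\2&1&0\end{pmatrix}.$$

The elimination rule starts with speeds $(3,2,25)$, the column sums. If it first meets a sample of class 3, it removes decision 1 with probability $4/5$, and otherwise decision 2. Suppose that decision 1 is removed. The speeds become $(3,1,5)$. If a sample of class 2 is met next, decision 3 is removed and decision 2 is made.

For this matrix, and every other $3\times3$ loss matrix, two neighbors give $R\le\frac52R^*$. In contrast, no function of the labels of the $k$ nearest pooled samples has a finite factor for $I_3$, however large the fixed number $k$ is. All $k$ samples may come from one class, and (11) then diverges as $r\downarrow0$.

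## CONCLUSIONS

Among $k$-neighbor rules, a Cover–Hart bound for every $M\times M$ loss matrix first becomes possible at $k=M-1$. The best factor there is $1+H_{M-1}$, of which the classical factor 2 is the case $M=2$. Any fixed proportion of additional neighbors, allocated sequentially, makes the factor bounded in $M$.

For arbitrarily many decisions, Theorem 2 gives a bounded factor with $2+\epsilon$ neighbors per class. We have not determined whether $1+\epsilon$ suffices in that larger setting. No claim is made about small training sets.

## APPENDIX I. FIXED NEIGHBOR COUNTS

We prove Theorem 1. For the upper bounds in (a), replace $L_{ji}$ by $L_{ji}\lambda_i/R^*$. We may then assume that all rates are 1 and that a Bayes row $b$ has $\sum b_i=1$. Write $X_i=G_{iv}$. For fixed $v$, $\max_iX_i/\log M\to1$ in probability and in mean.

*Upper bound for $v\ge2$.* The chosen row satisfies

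$$\sum_iL_{Ji}\le(\max_iX_i)\sum_i\frac{L_{Ji}}{X_i}\le(\max_iX_i)\sum_i\frac{b_i}{X_i}.$$

By (B), $R\le E\max_iX_i/(v-1)$.

*Upper bound for $v=1$.* Here $E(1/X_i)=\infty$, so the largest term must be treated separately. Let $I$ minimize $X_i/b_i$ over $b_i>0$. Fix such an index $i$ and condition on the $X_l$ with $l\ne i$. The event $I=i$ then has the form $X_i<\tau$. Put

$$S_i=\sum_{l\ne i}\frac{b_l}{X_l},\qquad Y_i=\max_{l\ne i}X_l,\qquad g(x)=\min_j\left(L_{ji}+x\sum_{l\ne i}\frac{L_{jl}}{X_l}\right).$$

When $X_i=x$, rule (2) chooses a row attaining $g(x)$. Except at the corners of $g$, its risk is therefore at most $g(x)+Y_ig'(x)$. Since $0\le g(x)\le b_i+xS_i$,

$$\int_0^\tau g'(x)e^{-x}dx=g(\tau)e^{-\tau}-g(0)+\int_0^\tau g(x)e^{-x}dx\le b_i+S_i(1-e^{-\tau}).$$

Taking expectations and summing over $i$ gives

$$R\le1+H_{M-1}+E[(X_I+Y_I)S_I].$$

The variable $Z=X_I/b_I$ is a unit exponential. By lack of memory, $X_l=b_lZ+X_l'$ for $l\ne I$, where $X_1',\dots,X_M'$ may be taken to be independent unit exponentials, independent of $(I,Z)$. Thus

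$$X_I+Y_I\le2Z+\max_lX_l',\qquad S_I\le S:=\sum_l\frac{b_l}{b_lZ+X_l'}.$$

The standard bound $E(x+X_l')^{-1}\le\log(1+1/x)$ and Jensen's inequality give

$$ES\le E\log(1+M/Z)=\log M+O(1).$$

By (B), $R\le1+H_{M-1}+(2+H_M)ES=(\log M)^2+O(\log M)$.

*Lower bounds in (a).* Let $h=\lfloor M/2\rfloor$, and take all rates equal to 1. For $j\le h$, let row $j$ have the single nonzero entry $\beta$, in column $h+j$. Let every other row equal $1/h$ in the first $h$ columns and zero elsewhere.

Put $a=\log M$ if $v=1$, and $a=1/(v-1)$ otherwise. Then $(ah)^{-1}\sum_{i\le h}1/X_i\to1$ in probability. For $v=1$, this is the weak law for variables with tail asymptotic to $1/x$. If $\beta=(1-\epsilon)a\log M$, rule (2) chooses one of the first $h$ rows with probability tending to 1. Such a row has risk $\beta$, while $R^*=1$ for large $M$.

*Proof of (b).* A set $A$ of at least $M/2$ classes has $v_i\le2v$. Reveal $2v$ samples from each of these, which can only help. Give a uniformly chosen member of $A$ the rate 1, and all other classes the rate $\log M$.

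The posterior probability of $j\in A$ is proportional to $e^{(\log M-1)T_j}$. The best decision is thus the member of $A$ with the largest $T_j$. It is wrong with probability tending to $\Pr(G_{2v}<1)>0$, and a wrong decision has risk $\log M$. ∎

## APPENDIX II. THE LIMIT FOR MANY CLASSES

We prove Theorem 4 in four parts.

PART 1. *Reduction to boundaries.* A *test* observes one Poisson process up to a randomized stopping time, possibly infinite. Let $\nu$ be the number of points it meets, and let $\Pr_r$ refer to rate $r$. A sequence $t$ defines the test that stops at the first $l$ whose arrival time is at most $t_l$. At rate $r$, this test meets $\nu_r$ points.

**LEMMA 2.** *If a test has $\Pr_1(\nu\ge1)=1$, there is a sequence $t$ such that $\nu_1$ has the $\Pr_1$-law of $\nu$, and*

$$\Pr(\nu_r<\infty)\le\Pr\nolimits_r(\nu<\infty)\qquad(0<r<1).$$

*Proof.* Since $G_l$ has a continuous law, the $t_l$ can be chosen successively to match the law of $\nu$. At rate 1, let $Q_l$ and $Q_l^*$ be the laws of $G_l$ restricted to $\{\nu\ge l\}$ and $\{\nu_1\ge l\}$. They have equal mass. We claim that $Q_l^*$ is stochastically at least as large as $Q_l$.

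The two measures agree for $l=1$. Suppose that the claim holds for $l$. The law of $G_l$ restricted to $\{\nu\ge l+1\}$ is a submeasure of $Q_l$. It is therefore dominated by the uppermost part of $Q_l^*$ having the same mass, which is the part that the boundary retains.

Given the first $l$ arrivals and the auxiliary randomness, the event $\nu\ge l+1$ says that the next gap is below some limit. On this event the gap is stochastically at most a unit exponential. For the boundary test it is exactly an independent unit exponential. This proves the claim for $l+1$.

Since $e^{(1-r)x}$ increases in $x$,

$$\Pr\nolimits_r(\nu\ge l)=\int r^le^{(1-r)x}\,dQ_l\le\int r^le^{(1-r)x}\,dQ_l^*=\Pr(\nu_r\ge l).$$

Let $l\to\infty$. ∎

Applying the lemma to a random choice between two boundaries shows that $c$ is convex.

PART 2. *Large $\alpha$.* If $E\nu_1\le\alpha$, a change of measure, Jensen's inequality, and Wald's identity give

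$$\Pr(\nu_r<\infty)=E\left[r^{\nu_1}e^{(1-r)G_{\nu_1}}\right]\ge e^{-\alpha(r-1-\log r)}.$$

Put $\Delta=\alpha^{-1/2}$. Taking $r=1-\Delta$ yields $c(\alpha)-1\ge(1+o(1))\Delta e^{-1/2}$.

For the reverse inequality, take

$$t_l=(l-a)_+/z,\qquad z=1-\Delta/2,\qquad a=1/(2\Delta)-1.$$

Then $\nu_r$ is the first time that the walk $l-zG_l/r$ reaches $a$. Its steps are at most 1, so Wald's identity gives $E\nu_1\le(a+1)/(1-z)=\alpha$.

For $r<z$, let $\gamma>0$ solve $(e^\gamma-1)/\gamma=z/r$. The exponential of $\gamma$ times the walk is a martingale, so $\Pr(\nu_r<\infty)\le e^{-\gamma a}$. Moreover $\gamma\ge\log(z/r)$, and $\gamma\sim2\log(z/r)$ as $z/r\to1$.

Write $r=e^{-x\Delta}$. Uniformly for $0<x\le20$,

$$(1/r-1)\Pr(\nu_r<\infty)\le(1+o(1))\,\Delta x\min(1,e^{1/2-x})\le(1+o(1))\,\Delta e^{-1/2}.$$

For $x>20$ and small $\Delta$, the left side is at most

$$x\Delta z^{-a}r^{a-1}\le2\Delta xe^{-x/3}<\Delta e^{-1/2}.$$

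This proves the second relation in (15).

PART 3. *Lower bound in (14).* Take a rule for $I_M$ with at most $\alpha M$ neighbors and finite factor $\rho$. We build a test from it. Assign the observed process to a uniformly chosen class $j$, and simulate the other classes at rate 1. If the rule ends with $J\ne j$, stop. Otherwise apply the boundary of Part 2, with $\sqrt M$ in place of $\alpha$, to the rest of the process.

By (11), this test meets at least one point almost surely. At rate 1, it meets on average at most $\alpha+M^{-1/2}$ points. By (10) and Part 2,

$$1+(1/r-1)\Pr\nolimits_r(\nu<\infty)\le\rho+O(M^{-1/4})$$

uniformly in $r$. Lemma 2 now gives

$$c(\alpha+M^{-1/2})\le C(M,\lfloor\alpha M\rfloor)+O(M^{-1/4}).$$

With Theorem 3, this shows that the nonincreasing function $c$ is finite on $(1,\infty)$. Being convex, it is continuous there. Hence $\liminf C(M,\lfloor\alpha M\rfloor)\ge c(\alpha)$.

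PART 4. *Upper bound in (14).* Fix $\epsilon>0$ with $\alpha-3\epsilon>1$, and a sequence $t$ with $E\nu_1\le\alpha-3\epsilon$ and $V(t)<\infty$. Put $h=\lceil M^{1/8}\rceil$ and $\eta=M^{-1/32}$. Use the following rule for $I_M$. In each step, volumes are measured afresh from the current boundaries.

1. Choose $\lceil\sqrt M\rceil$ pilot classes at random. Take $h$ samples from each, and estimate its rate by $h/T_i$. Let $j_0$ have the smallest estimate, and let $\theta$ be $1-\eta$ times that estimate.

2. Take one sample from every class, and let $j_1$ be the class whose sample comes last. Discard a class at the first $l\ge1$ for which its $l$-th sample in this step has volume at most $t_l/\theta$. Continue each class until it is discarded or has survived $h$ samples. The *finalists* are the survivors together with $j_0$ and $j_1$. If this step would need more than $(\alpha-2\epsilon)M$ samples, halt it and make $j_1$ the only finalist.

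3. Apply the rule of (5) to the finalists, with $\lfloor\epsilon M\rfloor$ neighbors.

For large $M$, at most $\lfloor\alpha M\rfloor$ neighbors are used. There are at most $\alpha M/h+2=o(M)$ finalists. If $\Lambda$ is their smallest rate, (5) gives

$$R\le(1+o(1))E\Lambda.$$

Here and below, all error terms are uniform in $\lambda$.

Let class 1 have the smallest rate. Let $\nu_1^{(j)}$ be the variable $\nu_1$ computed from the process of class $j$ starting at Step 2, rescaled to rate 1. If $\lambda_j\ge\theta$, class $j$ uses at most $\min(\nu_1^{(j)},h)$ samples in that step. Let $F$ be the event that at least one of the following occurs:

- Some pilot class has $|G_h/h-1|>\eta$ in Step 1.
- More than $M^{3/4}$ classes have rates below all the pilot rates.
- $\sum_{j\ne1}\min(\nu_1^{(j)},h)>(\alpha-5\epsilon/2)M$.

The second event has probability at most $(1-M^{-1/4})^{\sqrt M}$. The Chernoff and Hoeffding bounds apply to the first and third. Thus $\Pr(F)=O(1/M)$. The pair $(F,\theta)$ is independent of the process of class 1 starting at Step 2.

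Outside $F$, all pilot rates are at least $\theta$, and $\lambda_{j_0}\le\theta(1+\eta)/(1-\eta)$. Step 2 needs at most

$$(\alpha-5\epsilon/2)M+(M^{3/4}+1)h$$

samples, so it is not halted when $M$ is large. Put $r=\lambda_1/\theta$. If $r\ge1$, then $\Lambda\le\lambda_{j_0}\le(1+o(1))\lambda_1$. If $r<1$, class 1 is discarded with conditional probability at most $\Pr(\nu_r<\infty)$. The conditional mean of $\Lambda$ is then at most

$$(1+o(1))\left[\lambda_1+(\theta-\lambda_1)\Pr(\nu_r<\infty)\right]\le(1+o(1))V(t)\lambda_1.$$

On $F$ we use $\Lambda\le\lambda_{j_1}$. Apply the argument of Part 1 of Theorem 3, with $s=1$, to the first arrivals of Step 2, conditioning on Step 1 and on the other classes. Together with the Cauchy–Schwarz inequality, it gives

$$E[\lambda_{j_1};F]\le\lambda_1E\left[1+\max_{j\ne1}G_{j1};F\right]=O(M^{-1/2}\log M)\,\lambda_1.$$

Hence $\limsup C(M,\lfloor\alpha M\rfloor)\le V(t)$. Taking the infimum over $t$ and letting $\epsilon\downarrow0$ proves (14), by continuity of $c$.

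Finally, let $M\to\infty$ in (9) and (12). For $1<\alpha<2$ and $0<\epsilon\le1/4$,

$$1+\log\frac1{\alpha-1}\le c(\alpha)\le\left(2+\log\frac3{\epsilon(\alpha-1)}\right)(1+B\sqrt\epsilon).$$

This proves the first relation in (15). ∎
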